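\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\title{Exact laws and parametric estimation for random flights on surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The turning rate of a discretely observed planar random flight has a
closed-form estimator, because the laws of one displacement form an
exponential family. We ask on which surfaces, and for which
time-dependent rates $\lambda/f(t)$, such a family arises. The answer is
that the curvature must be a constant $\kappa$ and that $f$ must solve
the Jacobi equation $f''+\kappa f=0$. For all these flights we obtain the
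joint law of position and direction, and an explicit estimator of
$\lambda$. A special case is the time-dependent law of a planar
run-and-tumble particle in a harmonic trap.

When the curvature is only bounded on one side, the same formulas become
sharp bounds. In particular, on every surface of nonnegative curvature
the planar estimator is stochastically larger than it is in the plane,
for every sample size.
\end{abstract}

\section{Introduction}
Random flights describe motions which, unlike diffusions, have a finite
speed. In the planar model a particle travels at unit speed and picks a
new uniform direction at each event of a Poisson process of rate
$\lambda$. At time $t$ it lies on the circle of radius $t$ with
probability $e^{-\lambda t}$. At a distance $r<t$ from the starting point
its density is
\begin{equation}\label{planar}
\frac{\lambda}{2\pi}\,
\frac{\exp\{-\lambda(t-\sqrt{t^2-r^2})\}}{\sqrt{t^2-r^2}}.
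\end{equation}

Formula \eqref{planar} can be found in Stadje (1987) and in Kolesnik and
Orsingher (2005). Paasschens (1997) gives the joint law of position and
direction. Rossetto (2017, 2021) treats a fixed initial direction and
points out the Lorentz covariance of the solution. On the line, special
time-dependent rates are solved by Iacus (2001), Garra and Orsingher
(2014) and Angelani and Garra (2020). Garra and Orsingher also obtain
multidimensional laws from the Euler--Poisson--Darboux equation, which is
associated with rates proportional to $1/t$. Flights on manifolds were
introduced by Pinsky (1976), who proved their convergence to Brownian
motion. For active particles on surfaces, see the weak-curvature
expansions of Castro-Villarreal and Sevilla (2018) and the study of exit
times by Chen et al.\ (2026).

Inference from discrete observations was developed for the telegraph
process by De Gregorio and Iacus (2006) and Iacus and Yoshida (2006). For
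a planar flight observed with mesh $\Delta$, De Gregorio (2007)
multiplies the laws of the increments and finds the estimator
\begin{equation}\label{dg}
\hat\lambda_n=\frac{n^+}{\sum_{i=1}^n\big(\Delta-\sqrt{\Delta^2-R_i^2}\big)}.
\end{equation}
Here $R_i$ are the distances between consecutive positions and $n^+$
counts those smaller than $\Delta$. The closed form is due to a special
feature of \eqref{planar}: although the number of turns is hidden, the
law is an exponential family in $\lambda$.

That work is motivated by organisms moving on a surface. A surface need
not be flat, and a turning rate need not be constant. Our aim is to find
all the cases in which the exponential family survives, and to understand
what \eqref{dg} does on a curved surface. We consider rates
$\lambda/f(t)$ with $f$ known, and we denote the Gaussian curvature by
$K$. We prove that the laws of the displacements over short intervals are
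exponential families of bounded order if and only if
\begin{equation}\label{crit}
f''(t)+K(y)f(t)=0\qquad\text{for all times $t$ and all points $y$.}
\end{equation}
This gives explicit laws on the plane, the sphere and the hyperbolic
plane. Apart from \eqref{planar} and the limits mentioned in Remarks 2.1
and 2.2, they appear to be new. For a constant rate and $K\geq0$, we show
that \eqref{planar} is a lower bound for the density and that the
distance from the starting point is stochastically smaller than in the
plane. These are finite-speed counterparts of the comparison theorems for
Brownian motion of Debiard et al.\ (1976), Ikeda and Watanabe (1977) and
Cheeger and Yau (1981).

The guiding idea is to read $\sqrt{t^2-r^2}$ as a Lorentzian distance.
Condition \eqref{crit} says that the space-time metric
$(dt^2-|dy|^2)/f(t)^2$ has constant curvature. The proofs, however, use
no Lorentzian geometry. They rest on a Wronskian which is constant along
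each run under \eqref{crit}, and monotone under a curvature bound.

Section 2 describes the motion and derives its law. Section 3 compares
the distances from the starting point. In Section 4 we turn to
estimation, and in Section 5 we prove that \eqref{crit} is necessary.

\section{Random flights on surfaces: description and exact laws}
Let $M$ be a complete connected smooth Riemannian surface, with distance
$d$ and area element $dy$. We write $dv$ for the uniform probability on
the unit tangent circle at a point. Let $f$ be a smooth positive function
on $[0,T]$, which we call the \emph{profile}, and set
$$f_0=f(0),\qquad \Lambda(t)=\int_0^t\frac{du}{f(u)}.$$
A particle leaves $o\in M$ at time $0$ and follows geodesics at unit
speed. At the events of a Poisson process $N$ of rate $\lambda/f(t)$ it
takes a new, independent, uniform direction. Any other known speed is
reduced to this case by using the path length as time. We denote the
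position by $X(t)$ and the direction by $V(t)$, and we put
$R(t)=d(o,X(t))$. The initial direction is uniform unless we say
otherwise.

Fix $\kappa\in\mathbb R$ and let $M_\kappa$ be the simply connected
surface of curvature $\kappa$. Let $\sn$ solve $\sn''+\kappa\sn=0$ with
$\sn0=0$ and $\sn'0=1$. Put $\cs=\sn'$ and $m(r)=\int_0^r\sn$, so that
$$\cs=1-\kappa m,\qquad \sn^2=2m-\kappa m^2.$$
Until the end of Section 4 we assume that
\begin{equation}\label{jacobi}
f''+\kappa f=0.
\end{equation}
Then $q=f'^2+\kappa f^2$ is constant. If $\kappa>0$, the positivity of
$f$ forces $T<\pi/\sqrt\kappa$. Thus $m$ is always increasing on $[0,T]$.
For $0\leq r\leq t\leq T$ we define
\begin{align*}
W&=m(t)-m(r), & Z&=\frac{W}{f_0f(t)},\\
b&=f(t)\sn t-f'(t)W, & Q&=f_0f(t)\sqrt{2Z+qZ^2},
\end{align*}
and we note that $\partial_tZ=b/(f_0f^2)$. The role of $\sqrt{t^2-r^2}$
is played by
\begin{equation}\label{sdef}
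s(t,r)=S(Z),\qquad S(z)=\int_0^z\frac{d\zeta}{\sqrt{2\zeta+q\zeta^2}}.
\end{equation}
Explicitly, $S(z)$ equals $\sqrt{2z}$ if $q=0$, $q^{-1/2}\arcosh(1+qz)$
if $q>0$, and $|q|^{-1/2}\arccos(1+qz)$ if $q<0$. Finally, let
$$D(t,r)=\Lambda(t)-s(t,r).$$

\begin{lemma}\label{alg}
For $0\leq r<t$ these quantities are well defined, $b$ and $Q$ are
positive, and
\begin{equation}\label{ident}
b^2-f(t)^2\sn^2r=Q^2,\qquad \partial_rD=\frac{\sn r}{Q}.
\end{equation}
Moreover $D(t,0)=0$ and $D(t,t)=\Lambda(t)$.
\end{lemma}
\noindent{\bf Proof.} By \eqref{jacobi},
$f(u)=f(t)\cs(t-u)-f'(t)\sn(t-u)$. Since
$\sn^2t-\sn^2r=2W\cs t+\kappa W^2$, we get
$$b^2-f^2\sn^2r=2fW(f\cs t-f'\sn t)+qW^2=(f_0f)^2(2Z+qZ^2).$$
The function $b$ is affine in $W$. It equals $f(t)\sn t$ at $r=t$ and
$2\sn(t/2)f(t/2)$ at $r=0$, so it is positive.

Taking $r=0$, we see that $z(t)=Z(t,0)$ satisfies $2z+qz^2>0$ and
$z'=\sqrt{2z+qz^2}/f$ for $t>0$. Hence $2\zeta+q\zeta^2>0$ on $(0,z(t)]$,
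and $S(z(t))=\Lambda(t)$. As $0<Z\leq z(t)$, the remaining claims follow
from \eqref{sdef}.\hfill$\square$\\

We shall work under one of the following conditions:
\begin{itemize}
\item[$(C^+)$] $K\geq\kappa$ on $M$;
\item[$(C^-)$] $K\leq\kappa$ on $M$, and the injectivity radius at $o$
exceeds $T$.
\end{itemize}
The surface $M_\kappa$ satisfies both. We recall two classical comparison
results (see Petersen (2016), Chapters 6, 7 and 12). First, let $\gamma$
be a unit-speed geodesic in the closed ball of radius $T$ about $o$, and
let $w(u)=m(d(o,\gamma(u)))$. Then, in the sense of distributions,
\begin{equation}\label{hess}
w''+\kappa w\leq1\ \text{ under }(C^+),\qquad
w''+\kappa w\geq1\ \text{ under }(C^-).
\end{equation}
Second, write $dy=J(r,\alpha)\,dr\,d\alpha$ in polar coordinates about
$o$, with $J=0$ beyond the cut locus. Then, for $r\leq T$,
\begin{equation}\label{vol}
J\leq\sn r\ \text{ under }(C^+),\qquad J\geq\sn r\ \text{ under }(C^-).
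\end{equation}
Below, $r=d(o,y)$ and $\phi$ is the angle between $v$ and the outward
radial direction at $y$. This angle is defined for almost every $y$.

\begin{theorem}\label{law}
Let $f$ solve \eqref{jacobi} and let $M=M_\kappa$. For $k\geq1$ and $r<t$,
\begin{equation}\label{joint}
\PP\{X(t)\in dy,V(t)\in dv,N(t)=k\}
=\frac{\lambda^ke^{-\lambda\Lambda(t)}s^{k-1}}{(k-1)!}\,
\frac{dy\,dv}{2\pi(b-f(t)\sn r\cos\phi)}.
\end{equation}
Consequently
\begin{equation}\label{dens}
\PP\{X(t)\in dy,N(t)\geq1\}=\frac{\lambda e^{-\lambda D(t,r)}}{2\pi Q}\,dy
\end{equation}
and
\begin{equation}\label{surv}
\PP\{R(t)>r\mid N(t)=k\}=\Big(\frac{s}{\Lambda(t)}\Big)^k,\qquad
\PP\{R(t)>r\}=e^{-\lambda D(t,r)}.
\end{equation}
On a general surface, \eqref{joint} and \eqref{dens} hold as inequalities
between measures, with $\geq$ under $(C^+)$ and $\leq$ under $(C^-)$.
\end{theorem}
\noindent{\bf Proof.} We prove the inequality in \eqref{joint} under
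$(C^+)$. Under $(C^-)$ every comparison is reversed, and the two together
give equality on $M_\kappa$.

For $k\geq0$, write the left side of \eqref{joint} as
$\lambda^ke^{-\lambda\Lambda(t)}\mu_k(t)$. The measure $\mu_k(t)$ does
not depend on $\lambda$. Let $\bar\mu_k(t)$ be its projection on $M$. For
a measure $\nu$ on $[0,t]\times M$, let $\mathcal T\nu$ be the image of
$\nu(du,dy)\,dv$ under the geodesic flow run for the time $t-u$.
Conditioning on the last turn gives
\begin{equation}\label{rec}
\mu_k(t)=\mathcal T\big(\bar\mu_{k-1}(u,dy)\,du/f(u)\big).
\end{equation}
The geodesic flow preserves $dy\,dv$. Therefore, if $\nu$ has density
$g(u,y)$, then $\mathcal T\nu$ has density $\int_0^tg(u,\gamma(u))\,du$,
where $\gamma$ is the geodesic with $\gamma(t)=y$ and $\gamma'(t)=v$.

\emph{The Wronskian.} The function $u-d(o,\gamma(u))$ is nondecreasing.
If $r<t$, it has a last zero $u_0\in[0,t)$. On $(u_0,t]$ we evaluate $W$,
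$Z$ and $b$ at $(u,d(o,\gamma(u)))$ and put
$$B=fW'-f'W=f_0f^2Z'.$$
Since $d(o,\gamma(\cdot))$ is 1-Lipschitz, Lemma \ref{alg} gives
$B\geq b-f\sn d(o,\gamma)>0$. Also $B'=f\,(W''+\kappa W)\geq0$, by
\eqref{jacobi} and \eqref{hess}. Thus, for almost every $(y,v)$,
$$0<B(u)\leq B(t)=b-f(t)\sn r\cos\phi .$$
Let $F$ be continuous and nondecreasing, of class $C^1$ away from $0$,
with $F(0)=0$. Set
$$\nu_F(du,dy)=\frac{F'(Z(u,r))}{2\pi f_0f(u)^2}\,\mathbf 1_{\{r<u\}}\,du\,dy.$$
The density of $\mathcal T\nu_F$ vanishes for $r\geq t$. For $r<t$ it is
\begin{equation}\label{key}
\frac1{2\pi}\int_{u_0}^t\frac{F'(Z)Z'}{B(u)}\,du
\geq\frac{F(Z(t,r))}{2\pi B(t)}.
\end{equation}

\emph{One turn.} Take $F(z)=1-e^{-z/\varepsilon}$ and let
$\varepsilon\downarrow0$. For fixed $y$ with $0<r<t$, the section of
$\nu_F$ is the measure $\partial_uF(Z(u,r))\,du/(2\pi b(u,r))$. Its mass
is at most $(2\pi\min f\cdot\sn r)^{-1}$, which is integrable in $y$, and
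it concentrates at $u=r$. Hence $\nu_F$ converges weakly to
$$\nu^*=\frac{\delta_r(du)\,dy}{2\pi f(u)\sn r}.$$
By \eqref{vol}, $\bar\mu_0(u,dy)\,du/f(u)\geq\nu^*$. The map $\mathcal T$
is monotone and weakly continuous. So \eqref{rec}, \eqref{key} and
monotone convergence give $\mu_1(t)\geq dy\,dv/(2\pi B(t))$.

\emph{Induction.} By \eqref{ident}, $\int dv/B(t)=1/Q$. If the inequality
holds for $k$ at all times, it follows that
$$\bar\mu_k(u,dy)\frac{du}{f(u)}
\geq\frac{s^{k-1}\,\mathbf 1_{\{r<u\}}}{(k-1)!\,2\pi Qf(u)}\,du\,dy=\nu_F,
\qquad F=\frac{S^k}{k!}.$$
Then \eqref{rec} and \eqref{key} give the inequality for $k+1$.

Integrating \eqref{joint} in $v$ and summing over $k$ yields
\eqref{dens}. On $M_\kappa$ we have $dy=\sn r\,dr\,d\alpha$, and
\eqref{surv} follows from the second identity in
\eqref{ident}.\hfill$\square$\\

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
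\begin{tabular}{l|l|l}
\hline
Surface & $f(t)$ & Equation for $s$\\
\hline
plane & $1$ & $s^2=\Delta^2-r^2$\\
 & $t$ & $\cosh s=1+(\Delta^2-r^2)/(2t_0t_1)$\\
sphere & $\cos t$ & $\cosh s=1+(\cos r-\cos\Delta)/(\cos t_0\cos t_1)$\\
hyperbolic & $e^{\pm t}$ & $s^2=2e^{\mp(t_0+t_1)}(\cosh\Delta-\cosh r)$\\
plane & $\sinh t$ & $\cosh s=1+(\cosh\Delta-\cosh r)/(\sinh t_0\sinh t_1)$\\
 & $\cosh t$ & $\cos s=1-(\cosh\Delta-\cosh r)/(\cosh t_0\cosh t_1)$\\
\hline
\end{tabular}
\end{center}
\caption{The flights of Theorem \ref{law}, up to scaling, translation and
reversal of time. The flight runs over an interval $[t_0,t_1]$ of length
$\Delta$ on which $f>0$.}\label{tab}
\end{table}

{\bf Remark 2.1} The first row of Table \ref{tab} gives \eqref{planar},
and there \eqref{joint} is the formula of Paasschens (1997). In the
second row, the survival function of the distance tends to
$(1-r^2/t_1^2)^\lambda$ as $t_0\downarrow0$. This is the planar
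Euler--Poisson--Darboux law of Garra and Orsingher (2014). On the
hyperbolic plane with $f(t)=e^{-t}$ we find $D(t,r)\to\cosh r-1$ as
$t\to\infty$. Thus $X(t)$ converges in law to the hyperboloid
distribution studied by Jensen (1981).\\

{\bf Remark 2.2} A planar run-and-tumble particle in a harmonic trap
obeys $Y'=-aY+cV$, where $a,c>0$ and the unit vector $V$ is renewed
uniformly at a constant rate $\lambda$. As a function of the length
$\ell=c(e^{at}-1)/a$, the process $e^{at}Y(t)$ is a planar flight with
profile $c+a\ell$. Here $q=a^2$ and $\Lambda=t$. Hence, for
$0\leq\rho<c(1-e^{-at})/a$,
\begin{equation*}
\PP\{|Y(t)-e^{-at}Y(0)|>\rho\}
=\exp\Big\{-\lambda t+\frac\lambda a
\arcosh\Big(\cosh at-\frac{a^2e^{at}\rho^2}{2c^2}\Big)\Big\}.
\end{equation*}
By isotropy this determines the law of $Y(t)$ at all times. The limit
$(1-a^2\rho^2/c^2)^{\lambda/a}$ is the known stationary law; see Frydel
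(2022) and Gu\'eneau et al.\ (2026). Smith et al.\ (2022) found the
time-dependent law for a different model, with right-angle turns.

\section{The distance from the starting point under curvature bounds}
The density bounds of Theorem \ref{law} cannot be integrated to compare
the laws of $R(t)$, because \eqref{vol} goes in the opposite direction.
Nor is there a comparison path by path, since a closed planar polygon
rolled onto a sphere generally does not close. We use instead the fact
that \eqref{joint} is increasing in $\cos\phi$.

\begin{theorem}\label{comp}
Let $f$ solve \eqref{jacobi}, and fix any initial direction. Under
$(C^+)$, for $k\geq0$ and $0\leq r<t$,
\begin{equation}\label{dom}
\PP\{R(t)>r\mid N(t)=k\}\leq\Big(\frac{s}{\Lambda(t)}\Big)^k,\qquad
\PP\{R(t)>r\}\leq e^{-\lambda D(t,r)}.
\end{equation}
Under $(C^-)$ the reverse inequalities hold. In either case, if
$\PP\{R(t)>r\}=e^{-\lambda D(t,r)}$ for all $r<t$, then the geodesic with
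the given initial direction is minimizing on $[0,t]$ and $K=\kappa$ along
it.
\end{theorem}
\noindent{\bf Proof.} We treat $(C^+)$; under $(C^-)$ the inequalities of
Steps 2 and 3 are reversed. Fix $t$ and a polynomial $G$ which is
nonincreasing on $[0,m(t)]$. The solution of $w''+\kappa w=1$ with
initial value $w$ and initial slope $p$ is
$$w_\sigma=w+p\sn\sigma+(1-\kappa w)m(\sigma).$$
For $0\leq u\leq t$ define $h_0(u,w,p)=G(w_{t-u})$ and, recursively,
\begin{align*}
\bar h_k(u,w)&=\frac1{2\pi}\int_0^{2\pi}
h_k\big(u,w,\sqrt{2w-\kappa w^2}\cos\phi\big)\,d\phi,\\
h_{k+1}(u,w,p)&=\int_u^t\bar h_k(u',w_{u'-u})\frac{du'}{f(u')}.
\end{align*}
Odd powers of $p$ average to zero. So these functions are polynomials in
$(w,p)$, with coefficients smooth in $u$. With $\bar h_{-1}=0$ they
satisfy
\begin{equation}\label{back}
\partial_uh_k+p\,\partial_wh_k+(1-\kappa w)\,\partial_ph_k=-\bar h_{k-1}/f.
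\end{equation}

Consider a flight on $M_\kappa$ which at time $u$ is at a point $x$, at
distance $r\leq u$ from $o$, with angle $\phi$. By construction,
\begin{equation}\label{interp}
h_k(u,m(r),\sn r\cos\phi)=\frac{(\Lambda(t)-\Lambda(u))^k}{k!}\,
\EE\{G(m(R(t)))\mid N(t)-N(u)=k\}.
\end{equation}

\emph{Step 1. We have $\partial_ph_k\leq0$ when $w=m(r)$, $r\leq u$ and
$|p|\leq\sn r$.} By continuity we may assume $r>0$ and $u<t$. In
\eqref{interp}, let $\rho=d(x,X(t))$, and let $\alpha$ be the signed
angle at $x$ from $V(u)$ to the segment joining $x$ to $X(t)$. The law of
$(\rho,\alpha)$ does not depend on $\phi$. The law of cosines reads
$$m(R(t))=w+\sn r\sn\rho\cos(\phi+\alpha)+(1-\kappa w)m(\rho).$$
Since $r+\rho\leq t$, for given $\rho$ we can write
$G(m(R(t)))=g(\phi+\alpha)$, where $g$ is even, $2\pi$-periodic and
nondecreasing on $[0,\pi]$. For $k=0$ we have $\alpha=0$, and the claim
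follows.

Let $k\geq1$. The turning times are the order statistics of a sample with
density proportional to $1/f$, and the turning angles are independent and
uniform. Run backwards, the path therefore has the shape of a flight with
$k$ turns and profile $f(t-\cdot)$. This profile also solves
\eqref{jacobi}, and the final angle of the reversed flight is $\alpha$ up
to sign. By \eqref{joint}, the conditional density $\psi$ of $\alpha$
given $\rho$ is an increasing function of $\cos\alpha$. Hence, for
$0\leq\phi\leq\pi$,
$$\frac{d}{d\phi}\int_{-\pi}^{\pi}g(\phi+\alpha)\psi(\alpha)\,d\alpha
=\int_0^\pi g'(\beta)\{\psi(\beta-\phi)-\psi(\beta+\phi)\}\,d\beta\geq0.$$
Averaging over $\rho$ proves the claim.

\emph{Step 2. One run on $M$.} Let $\gamma$ be a unit-speed geodesic of
$M$ on $[u,t]$ with $d(o,\gamma(u))\leq u$. Let
$w(\cdot)=m(d(o,\gamma(\cdot)))$, and let $p(\cdot)$ be its right
derivative. The triple $(u',w(u'),p(u'))$ stays in the region of Step 1.
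By \eqref{hess}, $p$ has bounded variation and
$$dp=(1-\kappa w)\,du'-\eta(du')$$
for a measure $\eta\geq0$. We apply the chain rule to
$h_k(u',w(u'),p(u'))$ on $(u,t)$. By Step 1, both the continuous part of
$\eta$ and its atoms contribute nonnegative increments. Using
\eqref{back}, we obtain
\begin{equation}\label{run}
h_k(u,w(u),p(u))\leq\mathbf 1_{\{k=0\}}G(w(t))
+\int_u^t\bar h_{k-1}(u',w(u'))\frac{du'}{f(u')}.
\end{equation}

\emph{Step 3. Induction on $k$.} Let $H_k(u,y,v)$ be the right side of
\eqref{interp} for the flight on $M$ which is in the state $(y,v)$ at
time $u$. Put $\bar H_k=\int H_k\,dv$. If $\gamma$ leaves $(y,v)$ at time
$u$, then
$$H_0=G(w(t)),\qquad
H_{k+1}=\int_u^t\bar H_k(u',\gamma(u'))\frac{du'}{f(u')}.$$
Let $r=d(o,y)\leq u$, and measure $\phi$ from the final direction of one
minimizing geodesic from $o$ to $y$. The first variation formula gives
$p(u)\leq\sn r\cos\phi$, with equality off the cut locus. By Step 1,
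\eqref{run} and induction,
$$H_k(u,y,v)\geq h_k(u,m(r),\sn r\cos\phi),\qquad
\bar H_k(u,y)\geq\bar h_k(u,m(r)).$$
In particular $H_k(0,o,v)\geq h_k(0,0,0)$ for every $v$. Every continuous
nonincreasing function on $[0,m(t)]$ is a uniform limit of nonincreasing
polynomials, namely its Bernstein polynomials. So, given $N(t)=k$, the
distance on $M$ is stochastically smaller than the distance on
$M_\kappa$. Now \eqref{surv} gives \eqref{dom}.

\emph{Step 4. Equality.} Equality in the second relation of \eqref{dom}
forces equality for each $k$. For $k=0$ this means that the initial
geodesic $\gamma_0$ is minimizing on $[0,t]$. Its interior points are
then off the cut locus.

Take $k=1$ and $G(w)=-w$. Then $\partial_ph_0=-\sn(t-u)<0$ for $u<t$, so
$\eta$ must vanish along almost every second run. Near the start of such
a run $w$ is smooth, and
$$w''+\kappa w-1=\Big(\sn r\,\frac{\partial_rJ}{J}-\cs r\Big)\sin^2\phi .$$
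Thus $\partial_rJ/J=\cs r/\sn r$ along $\gamma_0$. It follows that
$J=\sn r$ and $K=-\partial_r^2J/J=\kappa$ there.\hfill$\square$\\

{\bf Remark 3.1} Take $f=1$, a uniform initial direction and a surface
with $K\geq0$. If $R(t)$ has the planar law at a single time $t$, then
equality holds for almost every direction. By continuity, the open ball
of radius $t$ about $o$ is a Euclidean disc.

\section{Parametric estimation for random flights on surfaces}
We now observe the position at arbitrary times $0=t_0<t_1<\dots<t_n=T$.
Put $\Delta_i=t_i-t_{i-1}$, $\Lambda_i=\Lambda(t_i)-\Lambda(t_{i-1})$ and
$R_i=d(X(t_{i-1}),X(t_i))$. Define
\begin{equation}\label{est}
D_i=\Lambda_i-S\Big(\frac{m(\Delta_i)-m(R_i)}{f(t_{i-1})f(t_i)}\Big),
\qquad \hat\lambda_n=\frac{n^+}{\sum_{i=1}^nD_i},
\end{equation}
where $n^+=\#\{i:R_i<\Delta_i\}=\#\{i:D_i<\Lambda_i\}$. For $f=1$,
$\kappa=0$ and equal spacing, this is \eqref{dg}.

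Let $\xi_1,\dots,\xi_n$ be independent exponential variables of rate
$\lambda$, independent of the flight, and let
$D_i^*=\min(\xi_i,\Lambda_i)$. We write $\lambda_n^*$ for the estimator
\eqref{est} computed from the $D_i^*$. It is the classical maximum
likelihood estimator for censored lifetimes (Bartholomew (1957)).

\begin{theorem}\label{finite}
Let $f$ solve \eqref{jacobi}.
\begin{itemize}
\item[i)] On $M_\kappa$, the vectors $(D_i)$ and $(D_i^*)$ have the same
law. Hence $\hat\lambda_n$ is the exact maximum likelihood estimator
based on $R_1,\dots,R_n$.
\item[ii)] If $K\geq\kappa$, then
$\PP\{\hat\lambda_n>x\}\geq\PP\{\lambda_n^*>x\}$ for all $x$.
\item[iii)] If $K\leq\kappa$ and the injectivity radius of $M$ exceeds
every $\Delta_i$, the reverse inequality holds.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} The pair $(X,V)$ is Markov. The profile
$f(t_{i-1}+\cdot)$ solves \eqref{jacobi} with the same $q$, and Theorem
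\ref{comp} holds for every initial state. So, given the path up to
$t_{i-1}$, the variable $D_i$ is stochastically smaller than $D_i^*$ in
case ii) and larger in case iii). In case i) both are true, which proves
the identity in law. The likelihood is then
$\lambda^{n^+}\exp\{-\lambda\sum D_i\}$.

The estimator is a nonincreasing function of each $D_i$. Replacing
$D_n,\dots,D_1$ by $D_n^*,\dots,D_1^*$, one at a time and in this order,
gives ii) and iii).\hfill$\square$\\

{\bf Remark 4.1} Upper confidence bounds for $\lambda$ obtained from the
law of $\lambda_n^*$ thus keep their level on every surface with
$K\geq\kappa$. Lower bounds keep theirs in case iii).\\

For large samples, the effect of the curvature does not disappear.

\begin{theorem}
\begin{itemize}
\item[i)] Let $M=M_\kappa$. For any sequence of grids such that
$v_n=\sum_i(1-e^{-\lambda\Lambda_i})\to\infty$,
$$\sqrt{v_n}\,(\hat\lambda_n-\lambda)\overset{d}{\rightarrow}N(0,\lambda^2).$$
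\item[ii)] Let $M$ be compact, $f=1$ and $\Delta_i=\Delta$ fixed. If
$K>0$, the estimator \eqref{dg} satisfies $\liminf\hat\lambda_n>\lambda$
almost surely. If $K<0$ and $\Delta$ is less than the injectivity radius,
then $\limsup\hat\lambda_n<\lambda$ almost surely.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} i) Let $\pi_i=1-e^{-\lambda\Lambda_i}$ and
$\varepsilon_i=\mathbf 1_{\{D_i<\Lambda_i\}}-\lambda D_i$. By Theorem
\ref{finite} the $\varepsilon_i$ are independent and centred, with
variance $\pi_i$ and $\EE|\varepsilon_i|^3\leq7\pi_i$. Also
$\lambda\sum D_i$ has mean $v_n$ and variance at most $2v_n$. Since
$\hat\lambda_n-\lambda=\sum\varepsilon_i/\sum D_i$, Lyapunov's theorem
gives the result.

ii) Let $K>0$ and $\pi_1=1-e^{-\lambda\Delta}$. For every initial state,
Theorem \ref{comp} shows that $D_1$ is stochastically smaller than
$D_1^*$ and has a different law. Hence $\EE D_1<\pi_1/\lambda$. By
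dominated convergence this mean is continuous in the initial state, which
ranges over a compact set. So there is $\delta>0$ such that, given the
past, $D_i$ has mean at most $\pi_1/\lambda-\delta$, while
$\{D_i<\Delta\}$ has probability at least $\pi_1$. The strong law for
bounded martingale differences gives
$$\liminf\frac{n^+}{n}\geq\pi_1,\qquad
\limsup\frac1n\sum_{i=1}^nD_i\leq\frac{\pi_1}{\lambda}-\delta .$$
The case $K<0$ is symmetric.\hfill$\square$

\section{Necessity of the Jacobi equation}
In this section $M$ is any complete surface and $f$ is any smooth
positive profile. Consider a family of laws indexed by $\lambda$ in an
open interval. We call it an \emph{exponential family of order at most
$\ell$} if it has densities
$\exp\{\eta_0(\lambda)+\sum_{j=1}^\ell\eta_j(\lambda)T_j(y)\}$ with
respect to a fixed $\sigma$-finite measure. If $K\equiv\kappa$, $f$
solves \eqref{jacobi} and $t$ is less than the injectivity radius at $o$,
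Theorem \ref{law} gives a family of order at most two, with densities
\begin{equation}\label{form}
\lambda^{\mathbf 1_{\{r<t\}}}e^{-\lambda D}.
\end{equation}
There are no other examples, whatever order is allowed.

\begin{theorem}\label{rigid}
Suppose that, for some $\ell$ and along a sequence of times
$t\downarrow0$, the laws of $X(t)$ form an exponential family of order at
most $\ell$. Then $f''(0)+K(o)f(0)=0$. Consequently, the property holds
for every starting point and every starting time if and only if $K$ is a
constant $\kappa$ and $f''+\kappa f=0$.
\end{theorem}
\noindent{\bf Proof.} \emph{Step 1. Smoothness at $t=0$.} We identify the
tangent plane at $o$ with $\mathbb C$ and use the coordinate $x$ given by
$y=\exp_o(tx)$. In this coordinate the metric, divided by $t^2$, is
smooth in $(t,x)$ and equals
\begin{equation}\label{metric}
|dx|^2-\tfrac13t^2K(o)(x_1dx_2-x_2dx_1)^2+O(t^3).
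\end{equation}

We parametrize polygons by the square roots of their sides, as in
Hausmann and Knutson (1997). Fix $k\geq1$ and let $z$ be uniform on the
unit sphere of $\mathbb C^{k+1}$. Then $(|z_i|^2)$ is uniform on the
simplex, and the arguments of the $z_i^2$ are uniform, independent of
each other and of the moduli. Put $\sigma_i=|z_1|^2+\dots+|z_i|^2$. Roll
the planar polygon with sides $z_1^2,\dots,z_{k+1}^2$ onto the metric
\eqref{metric}, and let $Y_t(z)$ be its endpoint. By smooth dependence
for differential equations, $Y_t(z)$ is smooth in $(t,z)$, and
\begin{equation}\label{Y}
Y_t=Y_0+t^2K(o)\widetilde Y+O(t^3),\qquad Y_0(z)=\sum_iz_i^2,
\end{equation}
where $\widetilde Y$ does not depend on $M$. The measure $\bar\mu_k(t)$
of Section 2 is $(t/f_0)^k$ times the image under $Y_t$ of
\begin{equation}\label{weight}
\frac1{k!}\prod_{i=1}^k\frac{f_0}{f(t\sigma_i)}\;\PP\{z\in dz\}.
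\end{equation}

For real $\beta$, the quadratic form $\mathrm{Re}(e^{-i\beta}Y_0)$ has
eigenvalues $\pm1$. These are its only critical values on the sphere, so
$Y_0$ is a submersion on $\{|Y_0|<1\}$. The sphere is compact.
Integration along the fibres therefore shows that, for small $|t|$, the
image of \eqref{weight} has a density $g_k(t,x)$ on $\{|x|<1/2\}$ which
is smooth in $(t,x)$. By the planar case of Theorem \ref{law},
$$g_k(0,x)=\frac{\tau^{k-2}}{2\pi(k-1)!},\qquad\tau=\sqrt{1-|x|^2}.$$
We define $c_j(t,x)$ by the identity of formal power series
\begin{equation}\label{cum}
\log\sum_{k\geq1}\theta^{k-1}\frac{g_k(t,x)}{g_1(t,x)}
=\sum_{j\geq1}c_j(t,x)\theta^j.
\end{equation}
Each $c_j$ is a polynomial in $g_2/g_1,\dots,g_{j+1}/g_1$, so it is
smooth for small $|t|$.

\emph{Step 2. For every $j\geq2$,}
\begin{equation}\label{exp}
c_j(t,x)=\frac{t^2}{2}\Big(K(o)+\frac{f''(0)}{f_0}\Big)
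\frac{(2+|x|^2)(-\tau)^j}{(j+4)!}+O(t^3).
\end{equation}
Let $a_1=f'(0)/f_0$ and $a_2=f''(0)/f_0$. Integrate $g_k$ against a
smooth test function and expand \eqref{Y} and \eqref{weight}. This shows
that the second-order Taylor polynomial in $t$ of $g_k$, and hence that
of $c_j$, has the form
$$A_0+ta_1A_1+t^2\big(a_1^2A_2+a_2A_3+K(o)A_4\big),$$
where the functions $A_i(x)$ depend neither on $M$ nor on $f$. For the
flights of Theorem \ref{law}, the left side of \eqref{cum} is linear in
$\theta$, so $c_j=0$ for $j\geq2$. These flights realize all values of
$a_1$ and of $a_2=-K(o)$. For $c_j$ we thus have $A_0=A_1=A_2=0$ and
$A_3=A_4$. It remains to find $A_3$.

By \eqref{weight}, the term of $g_k$ which contains $a_2$ is
$-\frac12t^2a_2\,e_k\,g_k(0,x)$, where
$e_k=\EE\{\sum_{i=1}^k\sigma_i^2\mid Y_0=x\}$. Both $Y_0$ and the law of
$z$ are invariant under real orthogonal matrices. Given $Y_0$, we may
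therefore replace $z_1$ by $\sum z_i\omega_i$, with $\omega$ an
independent uniform unit vector of $\mathbb R^{k+1}$. This gives
$$\EE\{|z_1|^4\mid Y_0=x\}=\frac{2+|x|^2}{(k+1)(k+3)}.$$
Given $Y_0$, the $|z_i|^2$ are exchangeable and have sum one. Hence,
conditionally,
$$\EE\sigma_i=\frac{i}{k+1},\qquad
\EE\sigma_i(1-\sigma_i)=\frac{i(k+1-i)}{k}
\Big(\frac1{k+1}-\EE|z_1|^4\Big).$$
Summing over $i$, we find
$$e_k=\frac k3+\frac{|x|^2}{6}-\frac{2+|x|^2}{6(k+3)}.$$
The coefficient of $t^2a_2$ on the left side of \eqref{cum} is
$$\frac{e_1}{2}-\frac12\sum_{k\geq1}
e^{-\theta\tau}\frac{(\theta\tau)^{k-1}}{(k-1)!}\,e_k .$$
The first two terms of $e_k$ contribute an affine function of $\theta$.
For the third we use
$$\sum_{k\geq1}e^{-\theta\tau}\frac{(\theta\tau)^{k-1}}{(k-1)!\,(k+3)}
=\int_0^1u^3e^{-\theta\tau(1-u)}du
=6\sum_{j\geq0}\frac{(-\theta\tau)^j}{(j+4)!},$$
and \eqref{exp} follows.

\emph{Step 3. A determinant vanishes.} Let $L=\ell+3$. Take $t$ in the
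given sequence, so small that $g_1>0$ and $g_1,\dots,g_{L+2}$ are smooth
on $\{|x|<1/2\}$. For larger $k$, let $g_k$ be the density of the
absolutely continuous part. Since $\int g_k\,dx\leq C^k/k!$, the series
$\Gamma(\theta,x)=\sum_{k\geq1}\theta^{k-1}g_k(t,x)$ is entire in
$\theta$ for almost every $x$. It is positive for $\theta\geq0$. With
$\theta=\lambda t/f_0$, the absolutely continuous part of the law of
$X(t)$ has density $\theta e^{-\lambda\Lambda(t)}\Gamma(\theta,x)$.

By hypothesis, $\log(\Gamma(\theta,\cdot)/g_1)$ is a linear combination
of $\ell+2$ fixed functions of $x$. This holds outside a single null set,
for a countable set of $\theta$ which is dense in an interval. Given
$x_1,\dots,x_L$ outside the null set, choose a nonzero vector $(\beta_i)$
which annihilates the values of these $\ell+2$ functions. Then
$$\sum_{i=1}^L\beta_i\log\frac{\Gamma(\theta,x_i)}{g_1(t,x_i)}=0$$
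on that interval, and for all $\theta\geq0$ by analytic continuation.
Expanding at $\theta=0$ gives
$$\det\big[c_{j+1}(t,x_i)\big]_{i,j=1}^L=0.$$
By continuity this holds for all $x_1,\dots,x_L$ in the disc.

Choose points with distinct moduli, divide by $t^{2L}$ and let
$t\downarrow0$ along the sequence. By \eqref{exp}, the limit is
$(K(o)+f''(0)/f_0)^L$ times a nonzero multiple of a Vandermonde
determinant. This proves the first assertion. If $K(y)=-f''(t)/f(t)$ for
all $y$ and $t$, both sides are constant. The converse is
\eqref{form}.\hfill$\square$\\

{\bf Remark 5.1} In dimension $\nu\geq3$, no manifold and no profile give
densities of the form \eqref{form} for small $t$, whatever the statistic
$D$. Indeed, let $\EE_k$ denote expectation given $N(t)=k$, and put
$U=1-D/\Lambda(t)$ and $\chi=1-R(t)^2/t^2$. Expanding \eqref{form} in
$\lambda$ gives $\EE_k(\,\cdot\,)=\EE_1(kU^{k-1}\,\cdot\,)$ on functions
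of $X(t)$. Therefore
$$0\leq\EE_1(\chi-U^2)^2=\EE_1\chi^2-\tfrac23\EE_3\chi+\tfrac15 .$$
As $t\downarrow0$ the two moments tend to their values for the
homogeneous flight in $\mathbb R^\nu$, which are
$\frac2{15}(1+\frac1\nu)$ and $\frac35$. The right side then tends to
$(2-\nu)/(15\nu)$, which is negative.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Angelani, L. and Garra, R. (2020). Probability distributions for the
run-and-tumble models with variable speed and tumbling rate.
arXiv:2001.02487.
\item Bartholomew, D.J. (1957). A problem in life testing. \emph{J. Amer.
Statist. Assoc.} 52, 350--355.
\item Castro-Villarreal, P. and Sevilla, F.J. (2018). Active motion on
curved surfaces. \emph{Phys. Rev. E} 97, 052605.
\item Cheeger, J. and Yau, S.-T. (1981). A lower bound for the heat kernel.
\emph{Comm. Pure Appl. Math.} 34, 465--480.
\item Chen, Y., Patil, V.P. and Saintillan, D. (2026). Geodesic trapping
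and escape of active particles on curved surfaces. arXiv:2609.09649.
\item Debiard, A., Gaveau, B. and Mazet, E. (1976). Th\'eor\`emes de
comparaison en g\'eom\'etrie riemannienne. \emph{Publ. RIMS} 12, 391--425.
\item De Gregorio, A. (2007). Parametric estimation for planar random
flights observed at discrete times. arXiv:math/0703887.
\item De Gregorio, A. and Iacus, S.M. (2006). Parametric estimation for the
standard and geometric telegraph process observed at discrete times.
arXiv:math/0607633.
\item Frydel, D. (2022). Positing the problem of stationary distributions
of active particles as third-order differential equation. \emph{Phys.
Rev. E} 106, 024121.
\item Garra, R. and Orsingher, E. (2014). Random flights related to the
Euler--Poisson--Darboux equation. arXiv:1411.0648.
\item Gu\'eneau, M., Majumdar, S.N. and Schehr, G. (2026). Exact stationary
state of a $d$-dimensional run-and-tumble particle in a harmonic
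potential. arXiv:2602.08436.
\item Hausmann, J.-C. and Knutson, A. (1997). Polygon spaces and
Grassmannians. \emph{Enseign. Math.} 43, 173--198.
\item Iacus, S.M. (2001). Statistical analysis of the inhomogeneous
telegrapher's process. \emph{Statist. Probab. Lett.} 55, 83--88.
\item Iacus, S.M. and Yoshida, N. (2006). Estimation for the discretely
observed telegraph process. arXiv:math/0612784.
\item Ikeda, N. and Watanabe, S. (1977). A comparison theorem for solutions
of stochastic differential equations and its applications. \emph{Osaka J.
Math.} 14, 619--633.
\item Jensen, J.L. (1981). On the hyperboloid distribution. \emph{Scand. J.
Statist.} 8, 193--206.
\item Kolesnik, A.D. and Orsingher, E. (2005). A planar random motion with
an infinite number of directions controlled by the damped wave equation.
\emph{J. Appl. Probab.} 42, 1168--1182.
\item Paasschens, J.C.J. (1997). Solution of the time-dependent Boltzmann
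equation. \emph{Phys. Rev. E} 56, 1135--1141.
\item Petersen, P. (2016). \emph{Riemannian Geometry}, 3rd edition.
Springer.
\item Pinsky, M.A. (1976). Isotropic transport process on a Riemannian
manifold. \emph{Trans. Amer. Math. Soc.} 218, 353--360.
\item Rossetto, V. (2017). Space-time domain velocity distributions in
isotropic radiative transfer in two dimensions. \emph{J. Phys. A} 50,
165001.
\item Rossetto, V. (2021). Isotropic radiative transfer as a phase space
process: Lorentz covariant Green's functions and first-passage times.
arXiv:2110.03778.
\item Smith, N.R., Le Doussal, P., Majumdar, S.N. and Schehr, G. (2022).
Exact position distribution of a harmonically-confined run-and-tumble
particle in two dimensions. arXiv:2207.10445.
\item Stadje, W. (1987). The exact probability distribution of a
two-dimensional random walk. \emph{J. Stat. Phys.} 46, 207--216.
\end{list}
\end{document}
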